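\documentclass[letterpaper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,dsfont}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathds{E}}
\newcommand{\Prob}{\mathds{P}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\dP}{d_{\mathrm{Pois}}}
\newcommand{\tN}{\tilde{N}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\be}{\beta_\epsilon}
\newcommand{\DKL}{\textsc{DelayedKLUCB}}
\newcommand{\DUCB}{\textsc{DelayedUCB}}

\title{A Short Regret Analysis for Bandits with Delayed Conversions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online advertising, a sale may follow the display that caused it by
several days, so a learner who has seen nothing yet cannot tell a failure
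from a late success. Vernade, Capp\'e and Perchet (2017) modeled this
situation as a stochastic bandit problem. Their main theorem bounds the
regret of a delay-corrected KLUCB policy by a quantity that is close to
optimal when conversion rates are low. We give a short, self-contained proof
of this theorem. For the best arm, we integrate a likelihood ratio over an
interval. For the other arms, we use no concentration inequality: one linear
statistic is bounded on every sample path, and its expectation is
proportional to the quantity to be controlled. The resulting bound has an
explicit remainder that does not depend on the horizon. The argument also
covers uncensored feedback, with no condition on the tail of the delays.
\end{abstract}

\section{INTRODUCTION}

An advertiser chooses what to display in a fraction of a second, but learns
much later whether the display led to a purchase, or \emph{conversion}
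\cite{chapelle}. Many other decisions are made in the meantime, and
conversions that come too late may never be recorded. Vernade, Capp\'e and
Perchet \cite{vcp} proposed a bandit model with these features, together with
an optimistic policy, \DKL, that weights each past action by the probability
that its outcome is already visible. Their main result
\cite[Theorem~11]{vcp} shows that the regret of this policy nearly matches
the asymptotic lower bound when conversions are rare.

This paper gives a simpler proof of that result, for the same policy and the
same tuning. The usual analyses of KLUCB sort the rounds by the number of
samples of an arm and control the deviations of an empirical mean for each
sample size. Delays make this awkward, because the estimate of an arm keeps
moving while the arm is not played. We never sort by sample size. We follow
instead a Poisson log-likelihood ratio, which is linear in the number of
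conversions and in the weighted number of pulls. For a suboptimal arm, the
policy itself keeps this statistic from rising far above the exploration
threshold, and it only remains to take an expectation.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:related}
compares our argument with earlier ones. Section~\ref{sec:indices} establishes
the properties of the index that we need. The regret bound
(Theorem~\ref{th:main}) is proved in Section~\ref{sec:algorithm}, without
appeal to any outside result. The appendix applies the same method to the UCB
variant of the policy.

\section{THE DELAYED CONVERSION MODEL}
\label{sec:model}

We use the model of \cite{vcp}, with a notation that covers its censored and
uncensored versions at once.

\subsection{CONVERSIONS AND DELAYS}

There are $K$ arms with unknown conversion rates
$\theta_1,\dots,\theta_K\in[0,1]$. Arm $1$ is the optimal one, and
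$\Delta_k=\theta_1-\theta_k>0$ for $k>1$. Pulling arm $A_s$ at round $s\geq1$
produces a fresh pair of random variables:
\begin{itemize}
\item a conversion indicator $C_s$, which is Bernoulli with mean
$\theta_{A_s}$;
\item a delay $D_s\in\{0,1,2,\dots\}$, with known distribution function
$\tau_j=\Prob(D_s\leq j)$.
\end{itemize}
Formally, $C_s$ and $D_s$ are independent and have these laws conditionally
on the $\sigma$-field $\mathcal F_{s-1}$ generated by $A_1,\dots,A_s$ and
$(C_u,D_u)_{u<s}$. This $\sigma$-field contains outcomes that are still hidden
from the learner, and it serves only in the analysis.

\subsection{CENSORING AND REGRET}

A conversion is recorded at round $s+D_s$, provided that $D_s\leq m$. The
threshold $m\geq1$ is finite in the \emph{censored} setting. In the
\emph{uncensored} setting we put $m=\infty$ and $\tau_\infty=1$. We assume that
$\tau_m>0$, since otherwise no policy receives any reward. At round $t\geq s$,
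the visible outcome of pull $s$ is
\[
X_{s,t}=C_s\ind\{D_s\leq\min(t-s,m)\}.
\]
With $w_j=\tau_{\min(j,m)}$, the variable $X_{s,t}$ is
$\mathcal F_s$-measurable and
\begin{equation}\label{eq:law}
X_{s,t}\mid\mathcal F_{s-1}\ \sim\ \operatorname{Bernoulli}(\theta_{A_s}w_{t-s}).
\end{equation}
The reward collected by round $T$ is $\sum_{s\leq T}X_{s,T}$. By
\eqref{eq:law}, the expected regret with respect to always pulling arm $1$ is
\begin{equation}\label{eq:regret}
L(T)=\sum_{k>1}\Delta_k\sum_{s=1}^T\Prob(A_s=k)\,w_{T-s}.
\end{equation}
The delays will enter the remainder of our bound through
\[
\mu_m=\sum_{j\geq0}(\tau_m-w_j)=\E\bigl[D_1\ind\{D_1\leq m\}\bigr]
\leq\min(m,\E[D_1]).
\]

Throughout, $\be(t)=(1+\epsilon)\log t$ for a fixed $\epsilon>0$. The Bernoulli
and Poisson divergences are
\[
d(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q},
\qquad
\dP(p,q)=p\log\frac pq+q-p,
\]
with $0\log0=0$.

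\section{RELATED WORK ON THE ANALYSIS OF KLUCB}
\label{sec:related}

Theorem~11 of \cite{vcp} states that, in the censored setting and for every
$\eta>0$, \DKL\ satisfies
\begin{equation}\label{eq:target}
L(T)\leq(1+\eta)\frac{\be(T)}{1-\theta_1}
\sum_{k>1}\frac{\tau_m\Delta_k}{d(\tau_m\theta_k,\tau_m\theta_1)}+o(\log T).
\end{equation}
The appendix of that paper gives the slightly better factor
$1/(1-\tau_m\theta_1)$, which we also obtain. The proof there relies on three
earlier arguments. The optimal arm is handled by adapting the self-normalized
inequality of Garivier and Capp\'e \cite{gc}, which rests on peeling.
Suboptimal pulls are converted into a sum over sample sizes as in Joulani et
al.\ \cite{joulani}. That sum is then bounded by a large deviation estimate of
Capp\'e et al.\ \cite{cgmms}.

Later work has addressed linear models \cite{linear}, arm-dependent delays
\cite{manegueu} and unrestricted delay distributions \cite{lancewicki}. These
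papers study other policies, and we know of no other proof of
\eqref{eq:target}. Without delays, the simplest analysis of KLUCB that we know
is that of Lattimore and Szepesv\'ari \cite[Chapter~10]{ls}. It avoids peeling
by comparing the indices with a level slightly below $\theta_1$. It still sums
Chernoff bounds over all sample sizes, once for the optimal arm and once for
the others. To apply it here, one would also have to compare the
delay-corrected estimator with an average of i.i.d.\ variables. We keep the
lowered level, which appears in \cite{cgmms} as well, but need neither the two
sums nor the comparison.

Our other ingredients also have precedents. The Poisson bound in
Lemma~\ref{lem:basic}(b) is the Poissonization idea of \cite{vcp}. Integrating
a likelihood ratio is the method of mixtures \cite{robbins}. It is applied to
KL-type indices in \cite{ajk}, and a uniform prior is localized near the
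maximum likelihood estimate in \cite{lyj}. Looking at the last round at which
an arm is competitive is a standard device; see \cite{joulani} for a last-pull
argument with delays and \cite{fg} for a sample-path study of KLUCB. Reading an
expected sample size from an expected log-likelihood ratio goes back to Wald
\cite{wald}, and is the usual route to \emph{lower} bounds on the regret,
including those of \cite{vcp}. Our contribution is to combine these ideas so
that the upper bound follows from a first moment in the same way.

Like \cite{vcp}, we need the delay distribution to be known. We do not revisit
the lower bounds of that paper.

\section{DELAY-CORRECTED COUNTS AND INDICES}
\label{sec:indices}

The results of this section hold whatever policy selects the arms.

\subsection{COUNTS AND ESTIMATOR}

For arm $k$ at round $t$, the number of pulls, its delay-corrected version and
the number of recorded conversions are\footnote{The formula printed for
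$S_k(t)$ in \cite{vcp} has an extra sum over observation times. We follow the
accompanying text, where $S_k(t)$ is the total reward, so that each conversion
counts once. If conversions recorded at round $t$ may be used only from round
$t+1$, replace $w_{t-s}$ and $X_{s,t}$ by $w_{t-1-s}$ and $X_{s,t-1}$ in these
definitions; the proofs are unchanged.}
\[
N_k(t)=\sum_{s<t}\ind\{A_s=k\},\quad
\tN_k(t)=\sum_{s<t}\ind\{A_s=k\}w_{t-s},\quad
S_k(t)=\sum_{s<t}\ind\{A_s=k\}X_{s,t}.
\]
All three are nondecreasing in $t$. When $\tN_k(t)>0$, the rate $\theta_k$ is
estimated by $\hth_k(t)=S_k(t)/\tN_k(t)$.

\begin{lemma}\label{lem:basic}
For every arm $k$ and round $t$,
\begin{enumerate}
\item[(a)] $\E[S_k(t)]=\theta_k\E[\tN_k(t)]$;
\item[(b)] $\E\bigl[y^{S_k(t)}e^{(1-y)\theta_k\tN_k(t)}\bigr]\leq1$ for all
$y>0$;
\item[(c)] $\tN_k(t)\leq\tau_mN_k(t)\leq\tN_k(t)+\mu_m$.
\end{enumerate}
\end{lemma}

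\begin{proof}
Part (a) follows from \eqref{eq:law}, term by term. The variable in (b) is a
product over $s<t$ of $\mathcal F_s$-measurable factors. The $s$-th factor is
$1$ if $A_s\neq k$. Otherwise it is $y^{X_{s,t}}e^{a}$ with
$a=(1-y)\theta_kw_{t-s}$, and its mean given $\mathcal F_{s-1}$ is
$(1-a)e^a\leq1$. Successive conditioning gives (b). Part (c) holds because
$\tau_mN_k(t)-\tN_k(t)=\sum_{s<t}\ind\{A_s=k\}(\tau_m-w_{t-s})$.
\end{proof}

\subsection{KLUCB INDEX AND LIKELIHOOD RATIOS}

The index of \cite{vcp} is
\[
U_k(t)=\max\bigl\{q\in[\hth_k(t),1]:\
\tN_k(t)\,\dP(\hth_k(t),q)\leq\be(t)\bigr\}.
\]
This formula is undefined when $\tN_k(t)=0$ or $\hth_k(t)>1$, and we then set
$U_k(t)=1$. Any larger value would do as well. We study the index through the
Poisson log-likelihood ratio of a rate $p$ against a rate $q\geq p$,
\begin{equation}\label{eq:Z}
Z_{k,t}(p,q)=(q-p)\tN_k(t)-S_k(t)\log\frac qp
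=\int_p^q\Bigl(\tN_k(t)-\frac{S_k(t)}u\Bigr)du .
\end{equation}
The value $p=0$ will occur only when $S_k(t)=0$, and the logarithmic term is
then zero. If $\tN_k(t)>0$, the integrand is nondecreasing in $u$, negative to
the left of $\hth_k(t)$ and positive to its right. Moreover,
$Z_{k,t}(\hth_k(t),q)=\tN_k(t)\dP(\hth_k(t),q)$. Hence, for $0<x<1$,
\begin{equation}\label{eq:low}
U_k(t)<x\quad\Longleftrightarrow\quad
\tN_k(t)>0,\quad \hth_k(t)<x\quad\text{and}\quad
Z_{k,t}(\hth_k(t),x)>\be(t).
\end{equation}

\paragraph{Overestimation.} A high index forces a small likelihood ratio.

\begin{lemma}\label{lem:high}
If $\theta_k<x<1$ and $U_k(t)\geq x$, then $Z_{k,t}(\theta_k,x)\leq\be(t)$.
\end{lemma}

\begin{proof}
If $\tN_k(t)=0$ or $\hth_k(t)\geq x$, the integrand in \eqref{eq:Z} is
nonpositive on $(0,x]$, so $Z_{k,t}(\theta_k,x)\leq0$. Otherwise, its sign
shows that $Z_{k,t}(\theta_k,x)\leq Z_{k,t}(\hth_k(t),x)$, which is at most
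$\be(t)$ by \eqref{eq:low}.
\end{proof}

\paragraph{Underestimation.} A low index forces a large likelihood ratio on a
whole interval of rates, which is unlikely.

\begin{proposition}\label{prop:low}
For $0<\delta<\theta_1$ and $t\geq1$,
\[
\Prob\bigl(U_1(t)<\theta_1-\delta\bigr)\leq\frac{\theta_1}\delta\,e^{-\be(t)}.
\]
\end{proposition}

\begin{proof}
Let $x=\theta_1-\delta$, suppose that $U_1(t)<x$, and write $\hth$ for
$\hth_1(t)$, so that $\hth<x$. For $0<h<\delta$, the interval
$[\hth+h,\theta_1]$ contains the translate of $[\hth,x]$ by $h$. The integrand
in \eqref{eq:Z} is positive and nondecreasing to the right of $\hth$, so
\[
Z_{1,t}(\hth+h,\theta_1)\geq Z_{1,t}(\hth,x)>\be(t).
\]
Thus $Z_{1,t}(q,\theta_1)>\be(t)$ for all $q$ in a subinterval of
$(0,\theta_1)$ of length $\delta$. On every sample path, we therefore have
\[
\delta\,e^{\be(t)}\,\ind\{U_1(t)<x\}\leq
\int_0^{\theta_1}e^{Z_{1,t}(q,\theta_1)}\,dq .
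\]
Lemma~\ref{lem:basic}(b) with $y=q/\theta_1$ says that
$\E[e^{Z_{1,t}(q,\theta_1)}]\leq1$ for each $q$. The right-hand side thus has
expectation at most $\theta_1$.
\end{proof}

\paragraph{Poisson and Bernoulli divergences.} To state the result in terms of
$d$, we use the same comparison as \cite{vcp}. It takes one line: for
$0\leq p<q<1$,
\[
\dP(p,q)=\int_p^q\frac{u-p}u\,du\geq(1-q)\int_p^q\frac{u-p}{u(1-u)}\,du
=(1-q)\,d(p,q).
\]
Since $\dP(\alpha p,\alpha q)=\alpha\,\dP(p,q)$, it follows that, for $k>1$ and
$0<\alpha<1/\theta_1$,
\begin{equation}\label{eq:compare}
\frac1{\dP(\theta_k,\theta_1)}\leq
\frac1{1-\alpha\theta_1}\cdot\frac\alpha{d(\alpha\theta_k,\alpha\theta_1)}.
\end{equation}

\section{ALGORITHM AND REGRET BOUND}
\label{sec:algorithm}

Algorithm~\ref{algo} recalls the policy of \cite{vcp}.

\begin{algorithm}[hbt]
\caption{\DKL}\label{algo}
\begin{algorithmic}
\REQUIRE $K$, $(\tau_j)_{j\geq0}$, $m$ and $\epsilon>0$.
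\STATE In rounds $1,\dots,K$, pull the $K$ arms in turn.
\FOR{$t=K+1,K+2,\dots$}
\STATE Update $S_k(t)$, $\tN_k(t)$ and $U_k(t)$ for every arm $k$.
\STATE Pull an arm $A_t$ of largest index, breaking ties arbitrarily.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Finite-time analysis in the censored setting.} The second bound
below implies \eqref{eq:target}, because $\tau_m\leq1$ and $\mu_m\leq m$.

\begin{theorem}\label{th:main}
For all $T\geq1$ and any numbers $\delta_k\in(0,\Delta_k)$, the regret of \DKL\
satisfies
\begin{equation}\label{eq:finite}
L(T)\leq\sum_{k>1}\frac{\Delta_k}{\dP(\theta_k,\theta_1-\delta_k)}
\left[\be(T)+\Delta_k\Bigl(1+\mu_m+\frac{\theta_1}{\epsilon\delta_k}\Bigr)\right].
\end{equation}
Consequently, if $\tau_m\theta_1<1$, then for every $\eta>0$,
\begin{equation}\label{eq:main}
L(T)\leq(1+\eta)\frac{\be(T)}{1-\tau_m\theta_1}
\sum_{k>1}\frac{\tau_m\Delta_k}{d(\tau_m\theta_k,\tau_m\theta_1)}
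+c\,\Bigl(1+\mu_m+\frac1\epsilon\Bigr),
\end{equation}
where $c$ depends only on $\eta$ and $\theta_1,\dots,\theta_K$.
\end{theorem}

\begin{proof}
Since $(w_j)$ is nondecreasing, \eqref{eq:regret} gives
\begin{equation}\label{eq:decomp}
L(T)\leq\sum_{k>1}\Delta_k\,\E[\tN_k(T+1)].
\end{equation}
Fix $k>1$ and let $x=\theta_1-\delta_k\in(\theta_k,\theta_1)$.
\begin{enumerate}
\item \emph{The optimal index is rarely below $x$.} Let $B$ be the number of
rounds $t\leq T$ with $U_1(t)<x$. As $U_1(1)=1$, Proposition~\ref{prop:low}
gives
\[
\E[B]\leq\frac{\theta_1}{\delta_k}\sum_{t\geq2}t^{-1-\epsilon}
\leq\frac{\theta_1}{\epsilon\delta_k}.
\]

\item \emph{A bound on every sample path.} Let $\sigma$ be the last round
$t\leq T$ with $U_k(t)\geq x$. An arm has index $1$ up to and including the
round of its first pull. Hence $\sigma$ exists, and any pull of $k$ at a round
$t\in(\sigma,T]$ takes place after the initialization. Such a pull requires
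$U_1(t)\leq U_k(t)<x$, so
\begin{equation}\label{eq:pulls}
N_k(T+1)\leq N_k(\sigma)+1+B .
\end{equation}
Multiplying by $\tau_m\leq1$ and using Lemma~\ref{lem:basic}(c), we get
\begin{equation}\label{eq:growth}
\tN_k(T+1)-\tN_k(\sigma)\leq1+\mu_m+B .
\end{equation}
By Lemma~\ref{lem:high}, $Z_{k,\sigma}(\theta_k,x)\leq\be(T)$. Since $S_k$ is
nondecreasing and $0<x-\theta_k<\Delta_k$, the first expression in
\eqref{eq:Z} now yields
\begin{equation}\label{eq:path}
Z_{k,T+1}(\theta_k,x)\leq\be(T)+\Delta_k(1+\mu_m+B).
\end{equation}

\item \emph{Taking expectations.} The random time $\sigma$ does not appear in
\eqref{eq:path}. At the deterministic time $T+1$, Lemma~\ref{lem:basic}(a) and
\eqref{eq:Z} give
\[
\E\bigl[Z_{k,T+1}(\theta_k,x)\bigr]=\dP(\theta_k,x)\,\E[\tN_k(T+1)].
\]
Together with \eqref{eq:path}, Step~1 and \eqref{eq:decomp}, this proves
\eqref{eq:finite}.
\end{enumerate}
To obtain \eqref{eq:main}, choose each $\delta_k$ so small that
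$(1+\eta)\dP(\theta_k,\theta_1-\delta_k)\geq\dP(\theta_k,\theta_1)$, and apply
\eqref{eq:compare} with $\alpha=\tau_m$ to the coefficient of $\be(T)$.
\end{proof}

\paragraph{The uncensored setting.} The proof did not require $m$ to be finite,
so Theorem~\ref{th:main} already covers uncensored delays with a finite mean.
A small change removes that condition too.

\begin{corollary}\label{cor:uncensored}
In the uncensored setting, for any delay distribution on $\{0,1,2,\dots\}$,
the regret of \DKL\ satisfies
\[
L(T)\leq\be(T)\sum_{k>1}\frac{\Delta_k}{\dP(\theta_k,\theta_1)}+o(\log T).
\]
\end{corollary}

\begin{proof}
Keep the notation of the previous proof and fix an integer $M\geq1$. At most
$M$ pulls have weight less than $\tau_M$ in $\tN_k(\sigma)$, so
$\tN_k(\sigma)\geq\tau_M(N_k(\sigma)-M)$. Using \eqref{eq:pulls} and
$\tN_k\leq N_k$, we may replace \eqref{eq:growth} by
\[
\tN_k(T+1)-\tN_k(\sigma)\leq(1-\tau_M)\tN_k(T+1)+1+M+B .
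\]
The rest of Step~2 and Step~3 then give
\[
\bigl[\dP(\theta_k,x)-\Delta_k(1-\tau_M)\bigr]\,\E[\tN_k(T+1)]
\leq\be(T)+\Delta_k\bigl(1+M+\E[B]\bigr).
\]
The bracket on the left is positive for large $M$. Divide by $\be(T)$ and let
$T\to\infty$, then $M\to\infty$, and finally $x\to\theta_1$. This shows that
$\limsup_T\E[\tN_k(T+1)]/\be(T)\leq1/\dP(\theta_k,\theta_1)$, and
\eqref{eq:decomp} completes the proof.
\end{proof}

By \eqref{eq:compare} with $\alpha=1-\epsilon$, this contains Corollary~12 of
\cite{vcp}, without the hypothesis $1-\tau_j=O(1/j)$ made there.

\section{CONCLUSION}

The regret bound for \DKL\ follows from two properties of one log-likelihood
ratio. Its exponential has mean at most one, which controls the optimal arm.
Its mean is a divergence times the expected corrected count, which controls
the other arms. Both properties are used only at deterministic times, so it
does not matter that the weights of past pulls change from round to round. The
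effect of the delays is then an additive term, proportional to their truncated
mean. It would be interesting to know whether the argument extends to a delay
distribution estimated during learning, where Lemma~\ref{lem:basic}(a) is no
longer exact.

\appendix

\section{The same argument for \DUCB}

The second policy of \cite{vcp}, \DUCB, runs Algorithm~\ref{algo} with the index
\[
U_k(t)=\hth_k(t)+\frac{\sqrt{N_k(t)\be(t)/2}}{\tN_k(t)},
\]
which we take to be $+\infty$ when $\tN_k(t)=0$. The three steps above also
give its regret bound \cite[Theorem~9]{vcp}. Nothing in this appendix is needed
for Theorem~\ref{th:main}. We use Hoeffding's lemma \cite{hoeffding}: if $X$
takes values in $[0,1]$, then $\E[e^{\lambda(\E[X]-X)}]\leq e^{\lambda^2/8}$ for
all real $\lambda$.

\begin{theorem}
In the censored setting, the regret of \DUCB\ satisfies
\[
L(T)\leq\be(T)\sum_{k>1}\frac1{2\tau_m\Delta_k}+o(\log T).
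\]
\end{theorem}

\begin{proof}
Fix $k>1$ and $x=\theta_1-\delta\in(\theta_k,\theta_1)$, and define $B$ and
$\sigma$ as before. For any arm $i$, the role of $Z$ is played by
\[
G_{i,t}(\lambda,q)=\lambda\bigl(q\tN_i(t)-S_i(t)\bigr)-\lambda^2N_i(t)/8 .
\]
We have $U_i(t)<x$ if and only if $x\tN_i(t)-S_i(t)>\sqrt{N_i(t)\be(t)/2}$,
that is, if and only if $G_{i,t}(\lambda,x)>\be(t)$ for some $\lambda\geq0$. In
that case $G_{i,t}(\cdot,x)$ is maximal at
$\lambda^*=4(x\tN_i(t)-S_i(t))/N_i(t)\in(0,4]$.

\begin{enumerate}
\item Let $j\geq1$ be the smallest integer with $w_j>0$, and put
$\rho=w_j/j\leq1$. Suppose that $U_1(t)<x$. Then $\tN_1(t)>0$, so the number
$n$ of pulls of arm $1$ at rounds $s\leq t-j$ is positive. Hence
$N_1(t)\leq n+j-1\leq jn$, and $\tN_1(t)\geq w_jn\geq\rho N_1(t)$. For
$0\leq h\leq\delta\rho$, it follows that
\[
G_{1,t}(\lambda^*+h,\theta_1)
=G_{1,t}(\lambda^*,x)-h^2N_1(t)/8+(\lambda^*+h)\,\delta\,\tN_1(t)>\be(t).
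\]
On every sample path, therefore,
\[
\delta\rho\,e^{\be(t)}\,\ind\{U_1(t)<x\}
\leq\int_0^5e^{G_{1,t}(\lambda,\theta_1)}\,d\lambda .
\]
Hoeffding's lemma and successive conditioning in \eqref{eq:law} give
$\E[e^{G_{1,t}(\lambda,\theta_1)}]\leq1$. Taking expectations and summing over
$t\geq2$, we get $\E[B]\leq5/(\epsilon\delta\rho)$.

\item Inequality \eqref{eq:growth} holds with the same proof. For
$\lambda\geq0$ we have $G_{k,\sigma}(\lambda,x)\leq\be(T)$. Since $S_k$ and
$N_k$ are nondecreasing,
\[
G_{k,T+1}(\lambda,x)\leq\be(T)+\lambda x\,(1+\mu_m+B).
\]

\item Put $g=x-\theta_k$ and $\lambda=4\tau_mg$. By parts (a) and (c) of
Lemma~\ref{lem:basic},
\begin{align*}
\E[G_{k,T+1}(\lambda,x)]
&=4\tau_mg^2\,\E[\tN_k(T+1)]-2\tau_m^2g^2\,\E[N_k(T+1)]\\
&\geq2\tau_mg^2\bigl(\E[\tN_k(T+1)]-\mu_m\bigr).
\end{align*}
\end{enumerate}
Thus $\limsup_T\E[\tN_k(T+1)]/\be(T)\leq1/(2\tau_mg^2)$. Let $x\to\theta_1$ and
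apply \eqref{eq:decomp}, which holds for any policy.
\end{proof}

\end{document}
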